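# Correction Steps for Uncertain LMIs with a Relative Margin: Doubly Logarithmic in the Condition Number for Lyapunov Inequalities, Logarithmic for Controller Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential probabilistic methods for robust LMIs draw one uncertainty sample at a time and correct their candidate when it violates the sampled inequality. This paper studies how many corrections are needed when the unknown is an $n\times n$ positive definite matrix and some robust solution has relative margin $\alpha$ and condition number at most $\kappa$. The bounds for the ellipsoid algorithm and other cutting-plane methods grow like $\ln\kappa$.

For inequalities of Lyapunov type, which cover quadratic stability, mean-square stability and $\mathcal H_\infty$ analysis in discrete time, we give an algorithm that makes $O(n^5\ln(2n/\alpha)\ln(2+\ln\kappa))$ corrections. It needs neither $\alpha$, nor $\kappa$, nor an initial ellipsoid. The doubly logarithmic dependence on $\kappa$ is optimal.

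For the wider class of inequalities between two positive maps, which includes $\mathcal H_2$ state feedback and gain scheduling, a second algorithm that is given $\alpha$ makes at most $20n\alpha^{-2}\ln\kappa$ corrections and stores a single $n\times n$ matrix. When $n^{-1/2}\le\alpha\le1/15$ and $\kappa\ge\alpha^{-4}$, this is optimal over the class, up to a constant, among all algorithms that see the problem only through samples.

**keywords:** probabilistic robustness, robust LMIs, common Lyapunov functions, cutting-plane methods.

## 1 Introduction

Sequential randomized algorithms can treat LMIs that depend on the uncertainty in an arbitrary way, because they handle only one sampled inequality per iteration. Their standard measure of performance is the number of *correction steps*. For the Subgradient Iteration Algorithm (SIA) [17, 5], applied to common Lyapunov functions in [14], this number is of order $(R/r)^2$. Here $r$ is the radius of a ball in the solution set and $R$ is the distance to that ball. Kanev, De Schutter and Verhaegen [12] introduced the probabilistic Ellipsoid Algorithm (EA), which does not need to know $r$ and makes $O(N^2\ln(R/r))$ corrections with $N$ unknowns. Stopping rules and other localization schemes followed [16, 4].

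Although the EA does not use $r$, its bound still depends on it. Better cutting-plane methods reduce $N^2$ to $N$ [19] but retain the logarithm. For a general convex set with a separation oracle this is unavoidable: the optimal order is $N\ln(1+R^2/(Nr^2))$, see [15]. In control, however, $r$ can be small for two different reasons. The specification may be barely achievable, which is measured by a relative margin $\alpha$. Or the solution may have a large condition number $\kappa$ in the given state coordinates. This paper separates the two effects and obtains the following results.

- For inequalities of Lyapunov type, $O(n^5\ln(2n/\alpha)\ln(2+\ln\kappa))$ corrections suffice (Theorem 1). In its dependence on $\kappa$ this is exponentially smaller than the cutting-plane bounds. Both $\ln\ln\kappa$ and $\ln(1/\alpha)$ are necessary (Theorem 3(i)).
- For inequalities between two positive maps, including design problems, $20n\alpha^{-2}\ln\kappa$ corrections suffice when $\alpha$ is given (Theorem 2). For $n^{-1/2}\le\alpha\le1/15$ and $\kappa\ge\alpha^{-4}$, no sample-based algorithm improves on this by more than a constant over the class (Theorem 3(ii)).

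All bounds count correction steps in exact arithmetic. They are not bounds on running time.

The first result is not an application of first-order optimization on the manifold of positive definite matrices. Distances there scale like $\ln\kappa$, and in negative curvature such methods need a number of queries that is nearly linear in the distance [11, 7]. Instead, we keep an ellipsoid in the space of *plants* and choose the state coordinates by a barrier applied to the matrix logarithm of that ellipsoid.

Several ingredients come from earlier work. The potential argument adapts the one for analytic centers [18], and optimization over similarity transformations goes back to [13]. The second algorithm uses a trace and determinant argument of the kind found in rescaling methods [8], with an update related to log-determinant metric learning [9]. To our knowledge, the recentering scheme and the bounds above are new.

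Section 2 formulates the problem and recalls the known bounds. Sections 3 and 4 present the two algorithms, and Section 5 proves the lower bounds. Section 6 contrasts analysis and design on a small example, and Section 7 concludes.

## 2 Introduction to the Problem

### 2.1 Notation and Problem Formulation

The spectral and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$. Let $\mathcal X$ be the space of symmetric $n\times n$ matrices with a fixed block-diagonal pattern, in which each block is either full or a multiple of the identity. Put $N=\dim\mathcal X$. A linear map is *positive* if it preserves positive semidefiniteness. Each uncertainty $\Delta\in\boldsymbol\Delta$ determines two positive maps $\Phi_\Delta$ and $\Psi_\Delta$.

**Control Problem:** Find $X\in\mathcal X$, $X\succ0$, such that
$$\Phi_\Delta(X)\preceq\Psi_\Delta(X)\quad\text{for all }\Delta\in\boldsymbol\Delta. \tag{1}$$

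The problem is of *Lyapunov type* if (1) has the form
$$\sum_l A_l(\Delta)^TXA_l(\Delta)\preceq X, \tag{2}$$
with a finite sum. The dependence on $\Delta$ is arbitrary, apart from measurability.

**Assumption 1 (Relative Margin)** *For some $\alpha\in(0,1]$ and $\kappa\ge1$ there is $X^*\in\mathcal X$, $X^*\succ0$, with condition number at most $\kappa$, such that $(1+\alpha)\Phi_\Delta(X^*)\preceq\Psi_\Delta(X^*)$ for all $\Delta$.*

A *sequential algorithm* chooses a candidate $X\succ0$ at each iteration and then receives the maps $\Phi_\Delta,\Psi_\Delta$ for a fresh random sample $\Delta$. It has no other access to the problem. The iteration is a *correction step* if $X$ violates the sampled inequality. As in [12], convergence to an exact solution uses one further assumption.

**Assumption 2** *Every candidate that does not solve the Control Problem violates a random sample with positive probability.*

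Both algorithms below change their candidate only at correction steps, and their bounds hold for every sequence of samples. Under Assumption 2 an infeasible candidate is corrected in finite time with probability one. A finite bound on the corrections therefore implies that, with probability one, the algorithm settles on an exact solution.

**Example 1 (Analysis)** Quadratic stability of $x^+=A(\Delta)x$ with decay rate $\rho$ is (2) with the single matrix $A/\rho$. Several terms describe mean-square stability under multiplicative noise. For a system $(A,B,C,D)$ with equally many inputs and outputs, the bounded-real inequality at level $\gamma$ is (2) with
$$A_1=\begin{bmatrix}A&B/\gamma\\C&D/\gamma\end{bmatrix},\qquad X=\operatorname{diag}(P,tI).$$

**Example 2 (Design)** Consider $x^+=Ax+Bu+Ew$, $z=Cx+Du$, with all matrices depending on $\Delta$. We use the usual lifting to a joint state and input covariance, as in [6]. Let $t$ be the last diagonal entry of $X$ and $W$ the complementary diagonal block, partitioned according to state and input. Require
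$$[A\;B]W[A\;B]^T+tEE^T\preceq W_{11},\qquad \operatorname{tr}\big([C\;D]W[C\;D]^T\big)\le t\gamma^2 .$$
This has the form (1). Put $K=W_{21}W_{11}^{-1}$ and $Q=W_{11}/t$. Since $W\succeq[I;K]W_{11}[I;K]^T$, a solution gives the guaranteed $\mathcal H_2$ cost inequalities
$$(A+BK)Q(A+BK)^T+EE^T\preceq Q,\qquad \operatorname{tr}\big((C+DK)Q(C+DK)^T\big)\le\gamma^2 .$$

Conversely, suppose some $K$ and $Q\succ0$ satisfy these inequalities with both left sides multiplied by $1+2\alpha$. Let $\ell$ bound $\|[A\;B]\|_F$ and $\|[C\;D]\|_F$. Since $(1+\alpha)/(1+2\alpha)\le1-\alpha/3$, Assumption 1 holds with
$$X^*=\operatorname{diag}\big([I;K]Q[I;K]^T+\sigma I,\,1\big),\qquad \sigma=\frac{\alpha\min\{\lambda_{\min}(Q),\gamma^2\}}{6\ell^2}.$$

If the gain may depend on $\Delta$, eliminating it [3] leads to the gain-scheduling inequality
$$B_\perp^TAXA^TB_\perp\preceq B_\perp^TXB_\perp, \tag{3}$$
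where the columns of $B_\perp$ span the kernel of $B^T$. This also has the form (1).

### 2.2 The Bounds for the SIA and the EA

Put $\mathcal K_0=\{Y\in\mathcal X:0\preceq Y\preceq I\}$ and scale $X^*$ to norm $1/2$. By positivity, $X^*+Z$ solves (1) whenever $0\preceq Z\preceq\alpha X^*$. Thus $\mathcal K_0$ contains the set of solutions $X^*+\frac{\alpha}{2\kappa}\mathcal K_0$, and the known results give the following bounds.

| Method | Correction steps |
|---|---|
| SIA [17, 5] | $O(n\kappa^2/\alpha^2)$ |
| EA [12] | $O(n^4\ln(2n\kappa/\alpha))$ |
| Center of gravity | $O(n^2\ln(2\kappa/\alpha))$ |

The last line rests on Grünbaum's theorem [10]: a half-space that does not contain the centroid of a convex body in its interior contains at most a fraction $1-1/e$ of its volume.

## 3 The Recentering Algorithm (RA)

In this section the problem is of Lyapunov type. The algorithm runs a cutting-plane method in certain state coordinates, and changes them when a violated sample is very large in those coordinates. We shall show that the number of cuts between two changes is bounded independently of $\kappa$, and that there are only $O(n^2\ln(2+\ln\kappa))$ changes.

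Identify $\mathbb R^{n\times n}$, with the Frobenius inner product, with $\mathbb R^m$, $m=n^2$. A *coordinate change* is an invertible matrix $T$ with the block pattern of $\mathcal X$. It acts on $\mathbb R^m$ by $\mathbf T:M\mapsto TMT^{-1}$, and we have $\det\mathbf T=1$ and $\|\mathbf T\|=\|T\|\|T^{-1}\|$. For a symmetric $m\times m$ matrix $C$ write $C_T=\mathbf TC\mathbf T^T$. A sample is represented by
$$\mathcal A=\sum_l\operatorname{vec}(A_l)\operatorname{vec}(A_l)^T,$$
so that $\mathcal A_T$ represents the matrices $TA_lT^{-1}$ in the same way.

For $C\succ0$ define
$$\varphi(C)=\begin{cases}\ln\det(-\ln C),&C\prec I,\\-\infty,&\text{otherwise,}\end{cases}\qquad\quad \varphi^*(C)=\max_T\varphi(C_T).$$
The maximum is attained. Indeed, we may normalize $\|T\|=1$, the condition $C_T\prec I$ then bounds $\|T^{-1}\|$, and $\varphi$ is upper semicontinuous. A maximizer is called a *center* of $C$. If $C=e^{-D}I$, then $\operatorname{tr}(-\ln C_T)=mD$ for every $T$. By the arithmetic-geometric mean inequality, $I$ is then a center and $\varphi^*(C)=m\ln D$.

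**Algorithm 1 (Recentering Algorithm)** Start with $D=2$, $C=e^{-D}I$, $T=I$ and $\mathcal K=\mathcal K_0$. The candidate is always $X=T^TYT$, where $Y\succ0$ is the centroid of $\mathcal K$.

*Step 1:* Draw $\Delta$. If $X$ satisfies (2), keep it and go to the next iteration. Otherwise put $\tilde A_l=TA_lT^{-1}$ and execute either Step 2 or Step 3.

*Step 2 (cut):* If $\|\mathcal A_T\|<6n^3$, choose $z$ with $z^T(\sum_l\tilde A_l^TY\tilde A_l-Y)z>0$. Replace $\mathcal K$ by
$$\Big\{Y'\in\mathcal K:\ z^T\Big(\sum_l\tilde A_l^TY'\tilde A_l-Y'\Big)z\le0\Big\}.$$

*Step 3 (recentering):* If $\|\mathcal A_T\|\ge6n^3$, replace $C$ by
$$C'=\frac{C+\mathcal A/(6n^3)}{1+1/(2m)}. \tag{4}$$
If $\varphi^*(C')<0$, or if more than $2m\ln D$ recenterings have now been made with the present $D$, replace $D$ by $D^2$ and reset $C=e^{-D}I$. In either case let $T$ be a center of the current $C$, and reset $\mathcal K=\mathcal K_0$.

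The number $D$ is a guess for $1+\ln\kappa$. We first bound the number of cuts. The following lemma extends the familiar device of shrinking the off-diagonal part of a triangular matrix by diagonal scaling.

**Lemma 1 (Bounded Plants)** *Let $L\ge\sqrt n$ and $\Gamma=16L/\alpha$. Consider a family of inequalities (2) that satisfies Assumption 1, with any $\kappa$, and has $\sum_l\|A_l\|_F^2\le L^2$ for every member. Then there is $Y_0\in\mathcal X$ such that, for every member,*
$$\Gamma^{-4n}I\preceq Y_0\preceq I,\qquad \sum_lA_l^TY_0A_l\preceq(1-\alpha/8)^2Y_0 .$$

*Proof:* In a suitable orthonormal basis $X^*=\Sigma^2$, with $\Sigma=\operatorname{diag}(d_1,\dots,d_n)$ and $d_1\ge\dots\ge d_n>0$. Call $i$ a gap if $d_i/d_{i+1}\ge\Gamma^2$. Set $d_1'=1$, and let $d_i'/d_{i+1}'$ equal $\Gamma$ at a gap and $d_i/d_{i+1}$ elsewhere. Put $\Sigma'=\operatorname{diag}(d_i')$ and $Y_0=\Sigma'^2$. Then $Y_0$ is a polynomial in $X^*$, so it lies in $\mathcal X$, and it satisfies the first pair of inequalities.

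Let $M$ and $M'$ be the matrices obtained by stacking $\Sigma A_l\Sigma^{-1}$ and $\Sigma'A_l\Sigma'^{-1}$ over $l$. By assumption,
$$\|M\|\le(1+\alpha)^{-1/2}\le1-\alpha/4,\qquad \|M\|_F\le\sqrt n .$$
The gaps divide the indices into groups. On entries $(i,j)$ with both indices in one group, $M'$ agrees with $M$. Keeping only these entries amounts to averaging over conjugations by diagonal sign matrices, so this part of $M'$ has norm at most $1-\alpha/4$.

Now let $i<j$ lie in different groups. Then $d_i'/d_j'\le(d_i/d_j)/\Gamma$ and $d_j'/d_i'\le1/\Gamma$. The remaining entries of $M'$ therefore have Frobenius norm at most $(\|M\|_F+L)/\Gamma\le\alpha/8$. Hence $\|M'\|\le1-\alpha/8$, which is the second claim. ■

**Lemma 2 (Number of Cuts)** *Under Assumption 1, the RA makes at most $18n^3\ln(40n^3/\alpha)$ cuts without an intervening recentering.*

*Proof:* Fix $T$ and consider all $\Delta$ with $\|\mathcal A_T\|<6n^3$. For them,
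$$\sum_l\|\tilde A_l\|_F^2=\operatorname{tr}\mathcal A_T\le6n^5=:L^2,$$
and $T^{-T}X^*T^{-1}$ is a solution with margin $\alpha$. Take $Y_0$ from Lemma 1 and put $\rho=\Gamma^{-4n-2}$. For $Z\in\mathcal K_0$, the matrix $Y=Y_0/2+\rho Z$ lies in $\mathcal K_0$ and satisfies
$$Y-\sum_l\tilde A_l^TY\tilde A_l\succeq\Big(\frac{\alpha}{16}\Gamma^{-4n}-\rho L^2\Big)I\succeq0 .$$
No cut removes such a $Y$, so $\operatorname{vol}\mathcal K\ge\rho^N\operatorname{vol}\mathcal K_0$ at all times. By Grünbaum's theorem there are at most $3N(4n+2)\ln\Gamma$ cuts. Finally, $N\le n^2$ and $\Gamma\le40n^3/\alpha$. ■

To count recenterings we use two facts from matrix analysis. The first is that the logarithm is operator monotone. The second is the majorization form of the Golden–Thompson inequality [2, 1]: for symmetric $P$ and $Q$, the eigenvalue vector of $P+Q$ is majorized by that of $\ln(e^{Q/2}e^Pe^{Q/2})$.

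**Lemma 3 (Progress of a Recentering)** *Let $C\succ0$, and suppose that $C_{T_*}\preceq e^{-1}I$ for some coordinate change $T_*$. Let $T$ be a center of $C$, and let $\mathcal A\succeq0$ satisfy $\|\mathcal A_T\|\ge6n^3$. Then the matrix $C'$ in (4) satisfies*
$$\varphi^*(C')\le\varphi^*(C)-\tfrac12 .$$

*Proof:* The coordinate changes form a group, so we may assume $T=I$. Put $\Lambda=-\ln C\succ0$, so that $\varphi^*(C)=\ln\det\Lambda$.

*(a) Linearization.* Any coordinate change can be written $T'=Oe^{H/2}$, with $O$ orthogonal and $H\in\mathcal X$. The operator $\mathbf H:M\mapsto HM-MH$ is symmetric. For any $B\succ0$, the matrix $B_{T'}$ has the same eigenvalues as $e^{\mathbf H/2}Be^{\mathbf H/2}$. Hence the eigenvalues of $-\ln B-\mathbf H$ are majorized by those of $-\ln B_{T'}$. If $B_{T'}\prec I$, this gives
$$\lambda_{\min}(-\ln B-\mathbf H)\ge\lambda_{\min}(-\ln B_{T'})>0 \tag{5}$$
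and, since the logarithm is concave,
$$\varphi(B_{T'})\le\ln\det(-\ln B-\mathbf H). \tag{6}$$

*(b) Properties of the center.* We have $\varphi(C)=\operatorname{tr}f(C)$ with $f(\lambda)=\ln(-\ln\lambda)$ and $\lambda f'(\lambda)=1/\ln\lambda$. The derivative of $\varphi(e^{t\mathbf H/2}Ce^{t\mathbf H/2})$ at $t=0$ is therefore $-\operatorname{tr}(\Lambda^{-1}\mathbf H)$. Since $I$ is a center,
$$\operatorname{tr}(\Lambda^{-1}\mathbf H)=0\quad\text{for all }H\in\mathcal X. \tag{7}$$
Applying (5) to $B=C$ and $T'=T_*$ gives $\Lambda-\mathbf H_*\succeq I$. Together with (7) this yields
$$\operatorname{tr}\Lambda^{-1}\le\operatorname{tr}\big(\Lambda^{-1}(\Lambda-\mathbf H_*)\big)=m. \tag{8}$$

*(c) Effect of the sample.* Let $\hat C=C+\mathcal A/(6n^3)$ and $E=\ln\hat C-\ln C$. Operator monotonicity gives $E\succeq0$. The matrix $\hat C$ has an eigenvector $x$ with eigenvalue at least one, and for this vector
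$$x^TEx=x^T(\ln\hat C)x+x^T\Lambda x\ge x^T\Lambda x .$$
Thus the positive semidefinite matrix $\Lambda^{-1/2}E\Lambda^{-1/2}$ has an eigenvalue at least one, and
$$\operatorname{tr}(\Lambda^{-1}E)\ge1. \tag{9}$$

*(d) Conclusion.* We have $-\ln C'=\Lambda-E+\eta I$, where $\eta=\ln(1+1/(2m))\le1/(2m)$. Take any $T'$ with $C'_{T'}\prec I$. Using (6), the concavity of $\ln\det$, and then (7)–(9),
$$\begin{aligned}
\varphi(C'_{T'})&\le\ln\det(\Lambda-E+\eta I-\mathbf H)\\
&\le\ln\det\Lambda-\operatorname{tr}(\Lambda^{-1}E)+\eta\operatorname{tr}\Lambda^{-1}-\operatorname{tr}(\Lambda^{-1}\mathbf H)\\
&\le\varphi^*(C)-1+\tfrac12 .
\end{aligned}$$
Maximizing over $T'$ proves the claim. ■

**Theorem 1 (Convergence of the RA)** *Consider a problem of Lyapunov type that satisfies Assumption 1. On every sequence of samples, the RA makes at most*
$$I_{RA}=\big(1+16n^2\ln(2+\ln\kappa)\big)\big(1+18n^3\ln(40n^3/\alpha)\big)$$
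*correction steps. If Assumption 2 also holds, it reaches an exact solution after finitely many iterations with probability one.*

*Proof:* Let $T_*=(X^*)^{1/2}$, and suppose the guess satisfies $D\ge1+\ln\kappa$. Since $\|\mathbf T_*\|^2\le\kappa$, the initial matrix $C=e^{-D}I$ satisfies $C_{T_*}\preceq e^{-1}I$. For every sample, Assumption 1 gives
$$\operatorname{tr}\mathcal A_{T_*}=\sum_l\|T_*A_lT_*^{-1}\|_F^2\le n .$$
The update (4) therefore preserves $C_{T_*}\preceq e^{-1}I$, because $1/(6m)\le e^{-1}/(2m)$.

It follows that $\varphi^*(C)\ge\varphi(C_{T_*})\ge0$ throughout. The potential starts at $m\ln D$ and, by Lemma 3, loses at least $1/2$ at each recentering. So there are at most $2m\ln D$ recenterings, and this guess is never abandoned.

Any smaller guess causes at most $2m\ln D+1\le4m\ln D$ recenterings. The value of $\ln D$ doubles from one guess to the next, and $D$ never exceeds $(2+\ln\kappa)^2$. The total number of recenterings is thus at most $16m\ln(2+\ln\kappa)$. Lemma 2 holds for every $T$, whether or not the guess is correct, and the bound follows. The last assertion was explained in Section 2.1. ■

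**Remark 1** The RA uses neither $\alpha$ nor $\kappa$. If $\sum_l\|A_l(\Delta)\|_F^2\le L^2$ for all $\Delta$, with $L\ge\sqrt n$, then Lemma 1 supplies a solution with margin $\alpha/4$ and $\ln\kappa\le4n\ln(16L/\alpha)$. The number of corrections is then bounded in terms of $n$, $\alpha$ and $\ln\ln L$ alone.

**Remark 2** The centroid was chosen to keep the proof short. The EA can be used in Step 2 instead, started from a ball around $\mathcal K_0$ and with extra cuts that keep its center in the interior of $\mathcal K_0$. This multiplies the bound by $O(n^2)$, and the whole method then stores $O(n^4)$ numbers, as the EA does. Computing a center requires no samples, and by (6) and (7) every stationary point of $T\mapsto\varphi(C_T)$ is a center.

## 4 An Algorithm for Controller Design

We return to the general problem (1), with $\mathcal X$ the space of all symmetric matrices. The adjoint maps $\Phi_\Delta^*$ and $\Psi_\Delta^*$ are again positive.

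**Algorithm 2 (Inverse Update Algorithm)** Given $\alpha$, start with $S=I$. The candidate is always $X=S^{-1}$.

*Step 1:* Draw $\Delta$. If $X$ satisfies (1) for this sample, keep it and go to the next iteration.

*Step 2:* Otherwise choose $z$ with $z^T(\Phi_\Delta(X)-\Psi_\Delta(X))z>0$. Put $F=\Phi_\Delta^*(zz^T)$ and $G=\Psi_\Delta^*(zz^T)$, and replace $S$ by
$$S'=S+\frac{\alpha}{10}\,\frac{(1+\alpha)F-G}{\operatorname{tr}(XF)} .$$

For quadratic stability and for (3), this is an update of rank at most two.

**Theorem 2** *Under Assumption 1, the matrix $S$ remains positive definite, and on every sequence of samples Algorithm 2 makes at most*
$$20\,n\,\alpha^{-2}\ln\kappa$$
*correction steps. If Assumption 2 also holds, it reaches an exact solution after finitely many iterations with probability one.*

*Proof:* At a correction step we have $F,G\succeq0$ and $t:=\operatorname{tr}(XF)>\operatorname{tr}(XG)\ge0$. Put
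$$\tilde F=X^{1/2}FX^{1/2}/t,\qquad \tilde G=X^{1/2}GX^{1/2}/t,\qquad E=(1+\alpha)\tilde F-\tilde G .$$
The matrices $\tilde F$ and $\tilde G$ are positive semidefinite, with $\operatorname{tr}\tilde F=1>\operatorname{tr}\tilde G$. Hence
$$\operatorname{tr}E\ge\alpha,\qquad E\succeq-I,\qquad \|E\|_F^2\le(1+\alpha)^2+1\le5 .$$
Since $S'=S^{1/2}(I+\frac{\alpha}{10}E)S^{1/2}$, we get $S'\succ0$. The inequality $\ln(1+u)\ge u-u^2$, valid for $u\ge-1/2$, gives
$$\ln\det S'-\ln\det S\ge\frac{\alpha^2}{10}-\frac{5\alpha^2}{100}=\frac{\alpha^2}{20}.$$

On the other hand,
$$\operatorname{tr}\big(X^*((1+\alpha)F-G)\big)=z^T\big((1+\alpha)\Phi_\Delta(X^*)-\Psi_\Delta(X^*)\big)z\le0,$$
so $\operatorname{tr}(X^*S)$ never increases. After $k$ corrections, the arithmetic-geometric mean inequality yields
$$\lambda_{\min}(X^*)\,e^{k\alpha^2/(20n)}\le\det(X^*S)^{1/n}\le\frac{\operatorname{tr}(X^*S)}{n}\le\lambda_{\max}(X^*),$$
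which is the stated bound. ■

**Remark 3** Knowledge of $\alpha$ can be removed at the price of a logarithm. For integers $i,j\ge0$, run the algorithm with parameter $2^{-i}$ and a budget of $20n\,4^i2^j$ corrections. Take the pairs in order of increasing budget, and restart whenever a budget is exceeded. A run with $2^{-i}\le\alpha$ and $2^j\ge\ln\kappa$ is never interrupted. At most $l+1$ pairs have $2i+j=l$, so the total number of corrections is
$$O\Big(n\alpha^{-2}(1+\ln\kappa)\ln\frac{2+\ln\kappa}{\alpha}\Big).$$

**Example 3 (Comparison of the Bounds)** Theorem 2 replaces the factor $\kappa^2$ of the SIA by $\ln\kappa$, with storage of the same order. For a fixed margin it improves on the EA bound by a factor of order $n^3$, and on the center-of-gravity bound by a factor of order $n$. Theorem 1 addresses a different regime. Because of its higher power of $n$, it improves on the cutting-plane bounds only when $\ln\kappa$ exceeds a polynomial in $n$ and $\ln(1/\alpha)$.

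## 5 Lower Bounds on the Number of Correction Steps

The results of this section apply to every sequential algorithm. It may be randomized, use unlimited memory and computation, change its candidate at any iteration, and know $n$, $\alpha$ and $\kappa$.

**Lemma 4** *Let $\boldsymbol\Delta$ be a finite set, divided into ordered levels, with a sign attached to each element. Suppose that the inequality of an element depends only on its own sign and on the signs at lower levels. Suppose also that, whatever the lower signs, no $X\succ0$ satisfies both versions of this inequality. Then there is a distribution with full support on $\boldsymbol\Delta$ such that every sequential algorithm makes at least $|\boldsymbol\Delta|/4$ corrections in expectation for some choice of the signs.*

*Proof:* Let the probabilities decrease so quickly with the level that, with probability at least $1/2$, every element is drawn before any element of a higher level. Condition on such a sequence of elements, and choose the signs independently and uniformly.

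When an element is first drawn, nothing that the algorithm has seen depends on its sign. The candidate therefore violates it with probability at least $1/2$. Summing over the elements gives $|\boldsymbol\Delta|/4$ on average over the signs, and hence for some choice of them. ■

**Theorem 3** *Let $n\ge2$. In each of the following cases, every sequential algorithm makes at least the stated expected number of corrections on some problem that satisfies Assumptions 1 and 2.*

*(i) For $0<\alpha\le1$ and $\ln\kappa\ge8\alpha$, on a problem $A(\Delta)^TXA(\Delta)\preceq X$:*
$$\frac14\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\log_2\frac{\ln\kappa}{4\alpha}\Big\rfloor .$$

*(ii) For $0<\alpha\le1/15$ and $\kappa\ge\alpha^{-4}$, on a gain-scheduling problem (3):*
$$c\,n\min\{n,\alpha^{-2}\}\ln\kappa,$$
*where $c>0$ is an absolute constant.*

*Proof:* Put $d=\lfloor n/2\rfloor$. If $n$ is odd, the last coordinate is unused and has weight one in $X^*$.

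(i) Let $\beta=(1+\alpha)^4$ and $J=\lfloor\log_2(\ln\kappa/(4\alpha))\rfloor$. Divide the coordinates into $d$ pairs. On each pair put $X^*=\operatorname{diag}(1,\beta^\theta)$, where the binary digits of $\theta\in\{0,\dots,2^J-1\}$ are the signs belonging to that pair. The condition number is at most $\beta^{2^J}\le\kappa$.

There is one element of $\boldsymbol\Delta$ for each pair and each level $j=1,\dots,J$. The leading $j-1$ digits of $\theta$ determine a half-integer $h$ such that the $j$-th digit is one exactly when $\theta>h$. The plant is zero outside the pair, and on the pair it equals
$$A_+=\sqrt{(1+\alpha)\beta^{h}}\;e_1e_2^T\quad\text{if }\theta>h,\qquad A_-=\sqrt{(1+\alpha)\beta^{-h}}\;e_2e_1^T\quad\text{if }\theta<h.$$
Since $|\theta-h|\ge1/2$ and $\beta^{1/2}=(1+\alpha)^2$, the matrix $X^*$ has margin $\alpha$. The product $A_+A_-$ has the eigenvalue $1+\alpha>1$, so no $X\succ0$ satisfies both versions. Lemma 4 applies with $|\boldsymbol\Delta|=dJ$.

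(ii) Put
$$\tau=15\alpha,\qquad k=\min\{d,\lfloor\tau^{-2}\rfloor\},\qquad J=\lfloor\log_9(\kappa\alpha^2)\rfloor,\qquad \sigma=9^{-J}.$$
Fix a $d\times d$ pattern with $k$ positions in each row and each column. Let $\Xi_0,\dots,\Xi_{J-1}$ carry signs on this pattern and zeros elsewhere. Define $K_j=\tau\sum_{i<j}3^{-i}\Xi_i$, and let $X^*$ be the matrix of the quadratic form
$$|w-K_Ju|^2+\sigma(|u|^2+|w|^2),\qquad (u,w)\in\mathbb R^d\times\mathbb R^d .$$
Bounding row and column sums gives $\|K_J\|\le\frac32\tau k\le1/(10\alpha)$. The condition number of $X^*$ is thus at most $(\|K_J\|^2+2)9^J\le\kappa$.

There is one element of $\boldsymbol\Delta$ for each level $j=0,\dots,J-1$ and each position $(p,q)$ of the pattern. Its sign is $s=(\Xi_j)_{pq}$. With $\rho=3^{-j}$ and $x_\pm=(e_q,\,K_je_q\pm\rho e_p)$, its inequality is
$$(1+\alpha)\,x_s^TXx_s\le x_{-s}^TXx_{-s}. \tag{10}$$
This is (3) with $B_\perp=x_{-s}$ and $A=\sqrt{1+\alpha}\,x_{-s}x_s^T/|x_{-s}|^2$. No $X\succ0$ satisfies (10) for both values of $s$.

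It remains to check the margin. Let $R=3^j(K_J-K_j)$. Summing geometric series gives
$$sR_{pq}\ge\tau/2,\qquad |(K_j)_{pq}|\le3\tau/2,\qquad |Re_q|\le3/2,\qquad |K_je_q|\le3/2 .$$
The values $v_\pm=x_\pm^TX^*x_\pm$ are
$$v_\pm=\rho^2\big(1+|Re_q|^2\mp2R_{pq}\big)+\sigma\big(1+|K_je_q\pm\rho e_p|^2\big).$$
Since $\sigma\le\rho^2/9$ and $\rho\le1$,
$$v_s\le5\rho^2,\qquad v_{-s}-v_s\ge2\tau\rho^2-6\sigma\tau\rho\ge\tau\rho^2 .$$
Hence $v_{-s}\ge(1+3\alpha)v_s\ge(1+\alpha)^2v_s$, so $X^*$ satisfies (10) with margin $\alpha$.

Lemma 4 now gives $dkJ/4$ corrections. Finally, $\kappa\alpha^2\ge\sqrt\kappa\ge225$, so $J\ge\frac14\log_9\kappa$. ■

For $\alpha\ge n^{-1/2}$, part (ii) matches Theorem 2 simultaneously in $n$, $\alpha$ and $\kappa$. Part (i) matches Theorem 1 in $\kappa$ when $n$ and $\alpha$ are fixed, and in $\alpha$ when $n$ and $\kappa>1$ are fixed.

## 6 An Illustrative Example

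The difference between analysis and design already appears for $n=2$ and $\alpha=1$. For quadratic stability of second-order plants, Theorems 1 and 3(i) show that the optimal number of corrections is of order $\ln\ln\kappa$.

Now consider robust state feedback for the scalar plant $x^+=ax+bu$. In the lifting of Example 2, without noise or cost, this is the inequality $[a\;b]X[a\;b]^T\le X_{11}$ in a $2\times2$ unknown. Given signs $s_1,\dots,s_J$, put $k_j=\sum_{i\le j}s_i4^{-i}$, and let the plant at level $j$ have
$$b=\tfrac32\,4^j,\qquad a=-bk_j .$$
A solution for this plant yields a gain within $\frac23\,4^{-j}$ of $k_j$. The two values of $s_j$ are therefore incompatible.

Take $X^*=(1,k_J)^T(1,k_J)+\sigma I$ with $\sigma=16^{-J}/10$. Then
$$[a\;b]X^*[a\;b]^T=(a+bk_J)^2+\sigma(a^2+b^2)\le\tfrac14+\tfrac14\le\tfrac12X^*_{11}.$$
So Assumption 1 holds with $\alpha=1$ and $\kappa=12\cdot16^J$. By Lemma 4, every sequential algorithm needs $J/4$ corrections in expectation on one of these problems, while Algorithm 2 needs at most $40\ln\kappa$. For this design problem the optimal order is thus $\ln\kappa$, which is exponentially larger than for the analysis problem of the same size and margin.

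## 7 Conclusions

The volume of the solution set, which governs the bound for the probabilistic ellipsoid algorithm, can greatly overstate the number of corrections required. For inequalities of Lyapunov type with a relative margin, the optimal dependence on the condition number is doubly logarithmic, and it is attained without prior information about the solution set. For inequalities between positive maps the optimal order is $n\alpha^{-2}\ln\kappa$ in the range $n^{-1/2}\le\alpha\le1/15$, $\kappa\ge\alpha^{-4}$, and it is attained with one stored matrix.

Three questions remain open. For Lyapunov inequalities, the optimal power of $n$ lies between one and five, and the upper bound multiplies two logarithms that the lower bound adds. The lower bound that is tight in all three parameters was proved for gain scheduling, whereas for a single robust gain only the dependence on $\kappa$ was shown to be necessary. Finally, the arithmetic cost of computing a center has not been analyzed.

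## References

[1] T. Ando, F. Hiai, Log Majorization and Complementary Golden–Thompson Type Inequalities, *Linear Algebra and its Applications*, 197/198, 1994, pp. 113–131.

[2] H. Araki, On an Inequality of Lieb and Thirring, *Letters in Mathematical Physics*, 19, 1990, pp. 167–170.

[3] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, Philadelphia, 1994.

[4] G. Calafiore, F. Dabbene, A Probabilistic Analytic Center Cutting Plane Method for Feasibility of Uncertain LMIs, *Automatica*, 43(12), 2007.

[5] G. Calafiore, B. Polyak, Stochastic Algorithms for Exact and Approximate Feasibility of Robust LMIs, *IEEE Transactions on Automatic Control*, 46(11), 2001, pp. 1755–1759.

[6] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, K. Talwar, Online Linear Quadratic Control, arXiv:1806.07104, 2018.

[7] C. Criscitiello, N. Boumal, Curvature and Complexity: Better Lower Bounds for Geodesically Convex Optimization, *Conference on Learning Theory*, 2023.

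[8] D. Dadush, L. Végh, G. Zambelli, Rescaling Algorithms for Conic Feasibility, *Mathematics of Operations Research*, 45(2), 2020.

[9] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon, Information-Theoretic Metric Learning, *International Conference on Machine Learning*, 2007.

[10] B. Grünbaum, Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, *Pacific Journal of Mathematics*, 10, 1960, pp. 1257–1261.

[11] L. Hamilton, A. Moitra, A No-Go Theorem for Robust Acceleration in the Hyperbolic Plane, *Advances in Neural Information Processing Systems*, 2021.

[12] S. Kanev, B. De Schutter, M. Verhaegen, The Ellipsoid Algorithm for Probabilistic Robust Controller Design, *Proceedings of the 41st IEEE Conference on Decision and Control*, Las Vegas, 2002, pp. 2248–2253.

[13] G. Kempf, L. Ness, The Length of Vectors in Representation Spaces, in *Algebraic Geometry*, Lecture Notes in Mathematics 732, Springer, 1979.

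[14] D. Liberzon, R. Tempo, Common Lyapunov Functions and Gradient Algorithms, *IEEE Transactions on Automatic Control*, 49(6), 2004.

[15] M. Obozov, A. Gasnikov, Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration, arXiv:2612.37288, 2026.

[16] Y. Oishi, Polynomial-Time Algorithms for Probabilistic Solutions of Parameter-Dependent Linear Matrix Inequalities, *Automatica*, 43(3), 2007.

[17] B. Polyak, R. Tempo, Probabilistic Robust Design with Linear Quadratic Regulators, *Systems & Control Letters*, 43(5), 2001, pp. 343–353.

[18] J. Renegar, A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming, *Mathematical Programming*, 40, 1988, pp. 59–93.

[19] P. Vaidya, A New Algorithm for Minimizing Convex Functions over Convex Sets, *Mathematical Programming*, 73, 1996, pp. 291–341.
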